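\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}


\begin{document}

\title[Stationarity in Finite Time]{Stationarity in Finite Time for a Dense Set of M/G/1 Models with Bounded Waiting Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the workload of an M/G/1 queue can approach equilibrium when customers who would wait longer than a fixed threshold are turned away. Kolb, Stadje and W\"ubker proved geometric ergodicity under an exponential moment condition. We show that for every arrival rate there is a weakly dense set of service time distributions for which, from each initial state, the workload is exactly stationary after a finite deterministic time. In an explicit family of examples, every Markovian coupling of two given initial states needs exponentially longer. For bounded service times the rate of convergence is always finite. Among service times with mean at least $m$ and bound $b$, the best rate is $e^{\gamma}m^{-1}\log(b\log b)+O(1)$ for fixed $m$ and large $b$, provided that the arrival rate is at least twice the main term. Here $\gamma$ is Euler's constant.
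\end{abstract}

\maketitle

\section{Introduction}
In this paper we ask how quickly the workload $V_t$ of an $M/G/1$ queue with admission control can reach its stationary distribution $\pi$. Customers arrive in a Poisson stream of rate $\lambda$. Their service times are independent copies of a random variable $S$ with law $G$ on $(0,\infty)$, tail $\bar G(t)=\PP(S>t)$ and finite mean. The distance from equilibrium and its exponential rate are
\[
d(x,t)=\sup_{A}|\PP_x(V_t\in A)-\pi(A)|,\qquad
\alpha(\lambda,G)=\liminf_{t\to\infty}-\frac1t\log\sup_{0\le x\le1}d(x,t).
\]
Kolb, Stadje and W\"ubker \cite{KSW} studied $d(x,t)$ for two models. In both, the workload decreases at unit speed while it is positive.

\medskip
{\bf Model 1: truncated service.} A customer who finds workload $x$ raises it to $\min(x+S,1)$.

\medskip
{\bf Model 2: bounded waiting time.} A customer who finds workload $x<1$ raises it to $x+S$. A customer who finds $x\ge1$ is lost.

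\medskip
Unless stated otherwise, $V_t$ refers to Model 2. Its entrances into $0$ are regeneration times, and the cycle length has a density and a finite mean. Hence $d(x,t)\to0$ for every $x$ (see \cite[Theorem 4]{KSW} and \cite[Ch.~VI]{As}).

Model 2 goes back to \cite{Da,Co}. Transforms of the transient workload in related systems have recently been obtained in \cite{BMRS,MRS}. In \cite{KSW} it is shown that Model 2 is geometrically ergodic if $G$ has an exponential moment, and a lower bound for $\alpha$, which we do not use, is stated for compactly supported $G$. Lower bounds for convergence rates are also known for stochastically ordered processes \cite{LMT} and for renewal processes \cite{BL,BCF}. We are concerned with how far such bounds can be improved.

Our starting point is Example 1 of \cite{KSW}: if $S\ge1$, Model 1 is exactly stationary at time $1$, because every arrival erases the past. Model 1 has no other example of this kind. Indeed, suppose that some $c\in(0,1)$ lies in the support of $G$, and feed the same customers to copies started at $0$ and $1$. The copies are ordered, and they stay apart while service times close to $c$ arrive at times close to $c,2c,\dots$. So their means differ at all times.

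In Model 2 no arrival erases the past. Nevertheless, we show that stationarity in finite time occurs for a dense set of service time distributions. We also determine what remains possible when the service times are bounded. We have not found either result in the literature. For Markov chains, convergence in finite time is discussed in \cite{GI}, and the possible inefficiency of Markovian couplings in \cite{BK}.

Our approach is analytic. The functions $w_q$ and $f_q$ below are, up to normalization, the scale functions of fluctuation theory, and the exit identities that we derive for them are known \cite{Be,IP}. The upper bound for bounded service times combines harmonic renewal measures \cite{GOT} with the harmonicity of $\log|\Psi|$ for a zero-free transform $\Psi$. The closest earlier use of the latter idea is due to Michelen and Sahasrabudhe \cite{MS}. They show that a law on $\{0,\dots,n\}$ with variance $\sigma^2$ is close to normal unless its generating function has a zero within $O(\sigma^{-1}\log n)$ of $1$. Our matching example rests on the classical fact that the Laplace transform of Dickman's function has no zeros \cite[Ch.~III.5]{Te}.

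The plan of the paper is the following. In Section 2 we reduce the problem to the study of one analytic function. In Section 3 we prove the density theorem (Theorem \ref{t:dense}), give an explicit family with nearly optimal time to stationarity, and show that Markovian couplings miss the effect. In Section 4 we prove that $\alpha<\infty$ for bounded service times, and we give nearly matching bounds for the best rate when $\lambda$ and the bound on $S$ are large (Theorem \ref{t:bounded}).

\section{Analysis of the emptiness probability}

\subsection{Notation}
We write $\hat\sigma(q)=\int e^{-qt}\sigma(dt)$ and identify a signed measure $\sigma$ on $[0,\infty)$ with its transform. Thus products are convolutions, and it makes sense to say that a function of $q$ is carried by $[0,T]$, or that two such functions agree on $[0,T]$. Let $\cA_s$ be the Banach algebra of measures with
\[
\|\sigma\|_s=\int e^{st}|\sigma|(dt)<\infty .
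\]
Let $\cB_s\subset\cA_s$ consist of the functions $F=c+\hat h$ with $e^{st}h(t)\in L^1\cap L^\infty$. It is a Banach algebra under the norm $|c|+\|e^{s\cdot}h\|_{L^1}+\|e^{s\cdot}h\|_{L^\infty}$. We call $c$ the atom of $F$. We need two facts about $\cB_s$.

\smallskip
(W) \emph{If $c\ne0$ and $F$ has no zero in $\Re q\ge-s$, then $1/F\in\cB_s$.} The Paley--Wiener theorem \cite[Ch.~2, Theorem 4.1]{GLS} gives $1/F=1/c+\hat k$ with $e^{st}k(t)\in L^1$. The identity $ck=-h/c-h*k$ shows that $e^{st}k(t)$ is also bounded.

\smallskip
(Q) \emph{For real $\theta<s$, the formula
\[
Q_\theta F(q)=\frac{F(q)-F(-\theta)}{q+\theta}
\]
defines a bounded operator on $\cB_s$ which is norm continuous in $\theta$.} Indeed, $Q_\theta F$ is the transform of $t\mapsto-\int_0^\infty e^{\theta v}h(t+v)\,dv$, and the shift by $v$ has norm at most $e^{-sv}$.

\subsection{The Laplace transform}
For $0\le y\le1$ let
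\begin{equation}\label{w}
w_q(y)=\sum_{n\ge0}\int_{[0,y]}e^{-qu}\,e^{\lambda(y-u)}\frac{(-\lambda(y-u))^n}{n!}\,G^{*n}(du),
\end{equation}
and let $\Omega_q(y)=\int_0^yw_q(v)\,dv$, with $\Omega_q(y)=0$ for $y<0$. Then
\begin{equation}\label{Om}
\Omega_q(y)=\frac{e^{\lambda y}-1}{\lambda}+\sum_{n\ge1}\int_{[0,y]}e^{-qu}j_n(y-u)\,G^{*n}(du),
\qquad |j_n(v)|\le\frac{\lambda^{n-1}e^{\lambda v}}{n!},
\end{equation}
where $j_n(v)=\int_0^ve^{\lambda r}(-\lambda r)^n\,dr/n!$. As functions of $q$, both $w_q(y)$ and $\Omega_q(y)$ are finite measures carried by $[0,y]$. The series \eqref{w} is the Neumann series of the equation
\begin{equation}\label{ode}
w_q'(y)=\lambda w_q(y)-\lambda\int_{(0,y]}e^{-qu}w_q(y-u)\,G(du)\quad\text{a.e.},\qquad w_q(0)=1,
\end{equation}
whose integrated form is
\begin{equation}\label{int}
w_q(y)=1+\lambda\Omega_q(y)-\lambda\EE\bigl[e^{-qS}\Omega_q(y-S)\bigr].
\end{equation}
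Let $\Gamma(q)=(1-\hat G(q))/q$ be the transform of $\bar G$, and put
\begin{gather*}
B(q)=w_q(1)+q\Omega_q(1),\qquad D(q)=1+\lambda\Gamma(q)B(q),\\
f_q(x)=e^{-qx}\bigl[1+\lambda(1-\hat G(q))\Omega_q(1-x)\bigr],\qquad x\ge0 .
\end{gather*}
It will be essential that \emph{$B$ depends only on the restriction of $G$ to $[0,1]$}. Since
\[
D=1+\lambda\Gamma w_q(1)+\lambda(1-\hat G)\Omega_q(1),
\]
we have $D\in\cA_0$. If $G$ has compact support, $D$ is entire. If $G$ also has a bounded density, $D$ belongs to every $\cB_s$ and has atom $e^\lambda$.

Write $p_x(t)=\PP_x(V_t=0)$ and $\pi(0)=\pi(\{0\})$.

\begin{lemma}\label{l:transform}
We have $D(0)=1/\pi(0)$ and
\begin{equation}\label{lap}
qD(q)\int_0^\infty e^{-qt}p_x(t)\,dt=f_q(x),\qquad \Re q>0 .
\end{equation}
If $G$ has compact support, every zero $q$ of $D$ satisfies $\Re q<0$ and $\alpha(\lambda,G)\le-\Re q$.
\end{lemma}

\begin{proof}
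The generator of $V$ is
\[
\mathcal Lf(x)=-f'(x)\one_{\{x>0\}}+\lambda\one_{\{x<1\}}\EE[f(x+S)-f(x)].
\]
For $0\le x<1$, equation \eqref{int} gives
\[
\lambda\EE[f_q(x+S)-f_q(x)]=-e^{-qx}\lambda(1-\hat G(q))w_q(1-x)=f_q'(x)+qf_q(x).
\]
Hence $\mathcal Lf_q=qf_q-qD(q)\one_{\{0\}}$ except at the point $1$, where the process spends no time. Therefore
\begin{equation}\label{mart}
e^{-qt}f_q(V_t)+qD(q)\int_0^te^{-qu}\one_{\{V_u=0\}}\,du
\end{equation}
is a martingale for $\Re q\ge0$, and for all complex $q$ if $G$ has compact support. Letting $t\to\infty$ yields \eqref{lap}. Letting $q\downarrow0$ in \eqref{lap} yields $D(0)\pi(0)=1$.

Now let $G$ be carried by $(0,b]$ and let $D(q)=0$. Then $q\ne0$ and $\EE_xf_q(V_t)=e^{qt}f_q(x)$, so $\int f_q\,d\pi=0$. Since $f_q(1)=e^{-q}$,
\[
|e^{q(t-1)}|\le2\,d(1,t)\sup_{[0,b+1]}|f_q| .
\]
As $d(1,t)\to0$, both remaining claims follow.
\end{proof}

\subsection{A criterion for fast convergence}
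The emptiness probability controls the whole law of the workload. Put
\begin{equation}\label{UX}
U=\frac1D,\qquad X=\frac{\lambda(1-\hat G)}{D},\qquad\text{so that}\qquad U=1-\frac{XB}{q}.
\end{equation}

\begin{lemma}\label{l:crit}
{\rm(a)} If $U$ and $X$ are finite measures carried by $[0,T]$, then $d(x,t)=0$ for all $x\ge0$ and $t\ge T+\max(x,1)$.

{\rm(b)} If $G$ has compact support and $U\in\cA_s$ for some $s>0$, then $\alpha(\lambda,G)\ge s$.
\end{lemma}

\begin{proof}
In both cases $f_q(x)/D(q)=e^{-qx}[U+X\Omega_q(1-x)]$ is a finite measure $\eta_x$. By \eqref{lap} and right continuity, $p_x(t)=\eta_x[0,t]$. Thus $p_x(t)-\pi(0)=-\eta_x(t,\infty)$. Let $\sigma=\PP_x(V_t\in\cdot)-\pi$. Integrating \eqref{lap} against $\sigma$ and using the Markov property, we get
\begin{equation}\label{sig}
\int f_q(y)\,\sigma(dy)=D(q)\int_{(t,\infty)}\bigl(e^{-q(v-t)}-1\bigr)\,\eta_x(dv).
\end{equation}
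The right side is a measure of total variation at most $2\|D\|_0\,|\eta_x|(t,\infty)$.

By \eqref{Om}, $f_q(y)=e^{-qy}[e^{\lambda(1-y)^+}+\hat k_y(q)]$, where all the measures $|k_y|$ are dominated by
\[
\bar k=e^\lambda\Bigl(G+(\delta_0+G)*\sum_{n\ge1}\frac{\lambda^n}{n!}G^{*n}\Bigr).
\]
This is a finite measure without mass at $0$, so $\|\bar k\|_{-\beta}\le1/2$ for some $\beta>0$. By the triangle inequality, the left side of \eqref{sig} has $\|\cdot\|_{-\beta}$-norm at least $\frac12\|\sigma\|_{-\beta}$. Hence
\[
\|\sigma\|_{-\beta}\le4\|D\|_0\,|\eta_x|(t,\infty).
\]
In case (a), $\eta_x$ is carried by $[0,T+\max(x,1)]$, so $\sigma=0$ for the stated $t$. In case (b), $\|\eta_x\|_s$ is bounded for $x\in[0,1]$ and $\sigma$ is carried by a fixed compact interval. So $d(x,t)=O(e^{-st})$ uniformly in $x\in[0,1]$.
\end{proof}

\section{Stationarity in finite time}

\subsection{A dense set of service time distributions}

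\begin{theorem}\label{t:dense}
Let $\lambda>0$ and $N\ge1$, and let $g_0\ge0$ be a bounded measurable function on $[0,N]$ with $\int_0^Ng_0<1$. Then $g_0$ extends to a probability density on $(0,\infty)$, with a finite exponential moment, such that for some $T<\infty$ the corresponding workload process satisfies
\[
\PP_x(V_t\in\cdot)=\pi\qquad\text{for all }x\ge0\text{ and }t\ge T+x .
\]
In particular, for each $\lambda$, the service time distributions with this property are dense in total variation among the absolutely continuous laws on $(0,\infty)$, and weakly dense among all laws on $(0,\infty)$.
\end{theorem}

The dependence on $x$ is unavoidable, since the process is deterministic up to time $x-1$.

The idea is to cut off the measure $X$ at a large time and to solve \eqref{UX} for $G$. The difficulty is that the solution has to be nonnegative. We therefore first give $G$ a slowly decaying exponential tail of small mass. As in a two-state Markov chain, $X$ then decays slightly faster than this tail, so the tail can absorb the error caused by the cut.

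\begin{proof}
\emph{Step 1: adding a tail.} Let $p=1-\int_0^Ng_0$, and let $\chi$ be the transform of the uniform law on $(N,N+1)$. Define $G_0$ by $\hat G_0=\hat g_0+p\chi$. All laws constructed below agree with $G_0$ on $[0,N]$. So they share the functions $w_q(1)$, $\Omega_q(1)$ and $B$, and the first two belong to every $\cB_s$.

By Lemma \ref{l:transform}, the function $D_0$ associated with $G_0$ has no zero in $\Re q\ge0$. By the Riemann--Lebesgue lemma, it tends to $e^\lambda$ as $|q|\to\infty$ in $\Re q\ge-1$. Let $\phi=\lambda B\chi/D_0$. Since $D_0(0)=1/\pi(0)>1$, we have $B(0)>0$ and $\phi(0)>0$. Choose $\theta\in(0,1/2)$ so small that $D_0$ has no zero in $\Re q\ge-2\theta$ and $\phi>0$ on $[-2\theta,0]$. Both $\chi(q)$ and $q\chi(q)$ are bounded in this half-plane, and hence so is $\phi$.

Fix $0<\epsilon<p$ with $\epsilon\sup|\phi|<\theta/2$, and define a probability law $G_\infty$ by
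\[
\hat G_\infty=\hat G_0-\epsilon\chi+\epsilon\chi\,\frac{\theta}{q+\theta}.
\qquad\text{Then}\qquad
D_\infty=D_0\,\frac{q+\theta+\epsilon\phi(q)}{q+\theta}.
\]
Every zero of $q+\theta+\epsilon\phi(q)$ in $\Re q\ge-2\theta$ lies in the disc $|q+\theta|<\theta/2$. By Rouch\'e's theorem there is exactly one. It is real by symmetry, and it is smaller than $-\theta$ because $\phi>0$ there. Choose $\theta<s<s'<1$ with $-s'$ to the right of this zero. The function
\[
D_\infty\frac{q+\theta}{q+1}=D_0\frac{q+\theta}{q+1}+\epsilon\lambda\chi\frac{B}{q+1}
\]
belongs to $\cB_{s'}$, has atom $e^\lambda$, and has no zero in $\Re q\ge-s'$. By (W), its reciprocal $K_\infty$ is an invertible element of $\cB_{s'}$. The functions \eqref{UX} for $G_\infty$ are
\[
U_\infty=K_\infty\frac{q+\theta}{q+1},\qquad X_\infty=K_\infty R_\infty,\qquad
R_\infty=\lambda(1-\hat G_0)\frac{q+\theta}{q+1}+\lambda\epsilon\chi\frac{q}{q+1},
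\]
and all three belong to $\cB_{s'}$. Note that $U_\infty$ changes sign at $-\theta$, that $X_\infty(0)=0$, and that $R_\infty(-\theta)<0$.

\emph{Step 2: cutting off.} Write $X_\infty=c+\hat h$. For integers $n>N$ let
\begin{gather*}
h_n=h\one_{[0,n]}+\Bigl(\int_n^\infty h\Bigr)\one_{(n,n+1]},\qquad X_n=c+\hat h_n,\\
U_n=1-\frac{X_nB}{q}=1-w_q(1)\,Q_0X_n-\Omega_q(1)X_n .
\end{gather*}
The last equality holds because $X_n(0)=0$. The measure $Q_0X_n$ has density $-\int_t^\infty h_n$. It follows that $X_n$ and $U_n$ are finite measures carried by $[0,n+2]$, and that they agree with $X_\infty$ and $U_\infty$ on $[0,n]$. Since $h(t)=O(e^{-s't})$, we have $X_n\to X_\infty$ in $\cB_s$. By (Q), also $U_n\to U_\infty$ in $\cB_s$.

Consequently, for large $n$, $U_n$ has a real zero $-\theta_n$ with $\theta_n\to\theta$. By (Q) again,
\[
K_n:=U_n\frac{q+1}{q+\theta_n}=U_n+(1-\theta_n)Q_{\theta_n}U_n\longrightarrow K_\infty\quad\text{in }\cB_s .
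\]
So $K_n$ is invertible in $\cB_s$ for large $n$, and $R_n:=X_n/K_n\to R_\infty$ in $\cB_s$. Moreover, $1/U_n=K_n^{-1}(q+1)/(q+\theta_n)$ belongs to $\cA_0$.

\emph{Step 3: the new service time distribution.} Define a finite real signed measure $G_n$ by
\begin{equation}\label{Gn}
\lambda(1-\hat G_n)=\frac{X_n}{U_n}
=\frac{(1-\theta_n)R_n(-\theta_n)}{q+\theta_n}+R_n+(1-\theta_n)Q_{\theta_n}R_n .
\end{equation}
Its total mass is $1$, because $X_n(0)=0$. It agrees with $G_\infty$ on $[0,n]$, because
\[
\frac{X_n}{U_n}-\frac{X_\infty}{U_\infty}=(X_nU_\infty-X_\infty U_n)\cdot\frac1{U_n}\cdot\frac1{U_\infty}
\]
and the first factor vanishes on $[0,n]$. The last two terms of \eqref{Gn} are bounded in $\cB_s$. So $G_n$ has a density satisfying, uniformly in $t$ and large $n$,
\[
g_n(t)=c_ne^{-\theta_nt}+O(e^{-st}),\qquad c_n\to-\frac{(1-\theta)R_\infty(-\theta)}{\lambda}>0 .
\]
As $\theta_n\to\theta<s$, there is $t_0$ such that $g_n>0$ on $[t_0,\infty)$ for all large $n$. If also $n\ge t_0$, then $G_n$ is a probability law with an exponential moment, and its density extends $g_0$.

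Since $G_n$ has the same function $B$ as $G_0$, its function $D$ is $1+X_nB/(qU_n)=1/U_n$. So the functions \eqref{UX} for $G_n$ are $U_n$ and $X_n$, and Lemma \ref{l:crit}(a) gives the assertion with $T=n+3$.

Finally, a probability density $g$ is approximated in total variation by taking $g_0=(1-1/N)\min(g,N)$ on $[0,N]$ and letting $N\to\infty$.
\end{proof}

\subsection{An explicit family}
Since $p_0(t)\ge e^{-\lambda t}$, an initially empty queue cannot be stationary before time $\lambda^{-1}\log(1/\pi(0))$. The following example attains this bound up to an additive constant $2$.

\medskip
{\bf Example.} Let $\lambda>0$ and $a\ge2+3/\lambda$, and put $Z(q)=\int_a^{a+1}e^{-(\lambda+q)t}\,dt$. We claim that
\begin{equation}\label{ex}
\hat G(q)=\frac{e^\lambda(q+\lambda)Z(q)}{q+\bigl(\lambda e^\lambda+(e^\lambda-1)q\bigr)Z(q)}
\end{equation}
is the transform of a probability density $g$ on $[a,\infty)$ with finite mean, and that
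\begin{equation}\label{exclaims}
d(x,t)=0\ \text{ for }t\ge a+1+\max(x,1),\qquad \pi(0)\le e^{-\lambda a},\qquad g\le(1+\lambda)e^{-\lambda(a-1)} .
\end{equation}

To see this, let $h$ be the continuous function which vanishes on $(-\infty,a]$ and solves the delay equation
\[
h'(t)=e^\lambda\one_{[a,a+1]}(t)+\lambda h(t)-\lambda\int_a^{a+1}h(t-u)\,du-(e^\lambda-1)\bigl(h(t-a)-h(t-a-1)\bigr).
\]
We show by induction that $k(t)=e^{-\lambda t/2}h(t)$ is nondecreasing on $(-\infty,na]$ for every $n\ge1$. Suppose this holds for $n$, and let $na\le t\le(n+1)a$. Then $h'(t)\ge\lambda h(t)-(\lambda+e^\lambda-1)h(t-a)$. Also
\[
(\lambda+e^\lambda-1)e^{-\lambda a/2}\le2\lambda e^{\lambda}e^{-\lambda-3/2}\le\lambda/2 .
\]
Hence $k'(t)\ge\frac\lambda2(k(t)-k(na))$. Gronwall's inequality gives $k(t)\ge k(na)$, and therefore $k'(t)\ge0$.

So $g(t)=e^{-\lambda t}h'(t)$ is nonnegative. From $h'\le e^\lambda\one_{[a,a+1]}+\lambda h$ we get $h(t)\le e^{\lambda(t-a+1)}$ and the bound on $g$. Taking transforms in the delay equation gives \eqref{ex} for $q>0$. The right side of \eqref{ex} is analytic at $0$ with value $1$, so $g$ has mass $1$ and a finite mean.

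Since $G[0,1]=0$, we have $\lambda B=\lambda e^\lambda+(e^\lambda-1)q$. Substituting \eqref{ex} gives
\[
\Gamma=\frac{1-Z}{q+\lambda BZ},\qquad D=\frac{e^\lambda(q+\lambda)}{q+\lambda BZ},\qquad
\frac Xq=\lambda e^{-\lambda}\,\frac{1-Z}{q+\lambda}.
\]
The last function is the transform of $\lambda e^{-\lambda(t+1)}\min\{1,(a+1-t)^+\}$, which has bounded variation and vanishes for $t\ge a+1$. Thus $X$ and $U=1-XB/q$ are finite measures carried by $[0,a+1]$, and Lemma \ref{l:crit}(a) applies. Finally, $\pi(0)=1/D(0)=Z(0)\le e^{-\lambda a}$. This proves \eqref{exclaims}.

\subsection{Markovian couplings miss the effect}
Call a coupling $(V,V')$ Markovian if both components are Markov processes, with the transition function of Model 2, relative to a common filtration $(\mathcal F_t)$. Feeding the same customers to both copies, as in \cite{KSW}, is one such coupling.

\begin{prop}\label{p:coupling}
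If $G$ has no atoms, every Markovian coupling with $V_0=0$ and $V_0'=2$ satisfies
\[
\PP(V_t\ne V_t')\ge(1-e^{-\lambda})\,\bar G(t+1),\qquad t\ge1 .
\]
\end{prop}

\begin{proof}
Let $A\in\mathcal F_1$ be the event that the first jump of $V$ occurs at a time $\tau<1$ and has size $S>t+1$. On $A$ we have $V_t=S+\tau-t$, which is $\mathcal F_1$-measurable and has no atoms. On the other hand $V_1'=1$, so $V_t'$ is independent of $\mathcal F_1$. Hence $\PP(A\cap\{V_t=V_t'\})=0$.
\end{proof}

In the Example, $V_t$ and $V_t'$ have the same law from time $a+3$ on. Yet by \eqref{exclaims}, every Markovian coupling leaves them apart with probability at least $(1-e^{-\lambda})/2$ whenever $1\le t\le e^{\lambda(a-1)}/(2+2\lambda)-1$.

\section{Results for bounded service times}
For $0<m\le b$, let $\mathcal G_{m,b}$ be the set of laws on $(0,b]$ with mean at least $m$. With $\gamma$ denoting Euler's constant, put
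\[
\alpha^*(\lambda,m,b)=\sup_{G\in\mathcal G_{m,b}}\alpha(\lambda,G),\qquad
L(b)=\frac{e^\gamma}{m}\log(b\log b).
\]

\begin{theorem}\label{t:bounded}
{\rm(a)} For all $\lambda,m>0$ we have $\sup_{b\ge m}\alpha^*(\lambda,m,b)<\infty$. In particular, no compactly supported $G$ has the property in Theorem \ref{t:dense}.

{\rm(b)} For every $m>0$ there is a constant $C$ such that, for all $\lambda\ge C$ and $b\ge C$,
\[
\min\{\lambda-C\log\lambda,\ L(b)-C\}\le\alpha^*(\lambda,m,b)\le\min\{\lambda,\ L(b)\}+C .
\]
In particular, $\alpha^*=L(b)+O(1)$ as $b\to\infty$, uniformly in $\lambda\ge2L(b)$.
\end{theorem}

In the rest of the paper $a=me^{-\gamma}$. The letter $C$ denotes positive constants that depend only on $m$ and may change from line to line. ``Large'' means larger than such a constant.

\subsection{Two lemmas}

\begin{lemma}\label{l:exit}
Let $G\in\mathcal G_{m,b}$ and $1\le s<\alpha(\lambda,G)$. Then $w_q(1)\ne0$ for $\Re q\ge-s$, and
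\[
P(q)=\frac1{w_q(1)},\qquad I(q)=\frac{\Omega_q(1)}{w_q(1)}
\]
are nonnegative measures in $\cA_s$. With $\varepsilon_s=6(1+s/\lambda)/(e^{sm}-1)$,
\begin{equation}\label{PI}
I(-s)\ge\frac{1-e^{-\lambda}}{\lambda},\qquad P(-s)\le6(\lambda+s)I(-s),\qquad(1-\varepsilon_s)\,sI(-s)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $0<r\le s$ put $A_r=\lambda(\hat G(-r)-1)$. By Jensen's inequality, $A_r\ge\lambda(e^{rm}-1)$. By Lemma \ref{l:transform},
\begin{equation}\label{Dpos}
D(-r)=1+A_r\Bigl(\frac{w_{-r}(1)}{r}-\Omega_{-r}(1)\Bigr)>0 .
\end{equation}
We first show that $w_{-r}>0$ on $[0,1]$ for $0\le r\le s$. For $r=0$, \eqref{int} would give $w_0(y)\ge1$ at a first zero $y$, so there is none. If the claim fails, there is a smallest $r\in(0,s]$ with $\min_{[0,1]}w_{-r}=0$. By \eqref{ode}, $e^{-\lambda y}w_{-r}(y)$ is then nonincreasing, so $w_{-r}(1)=0$. Now \eqref{int} yields $0\ge1-A_r\Omega_{-r}(1)=D(-r)$, contradicting \eqref{Dpos}.

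Let $q\ge0$, and let $\psi(x)=e^{-qx}w_q(1-x)$ on $[0,1]$ and $\psi=0$ on $(1,\infty)$. By \eqref{ode}, $\mathcal L\psi=q\psi$ a.e.\ on $(0,1)$. Optional stopping at the exit time $\tau$ of $(0,1]$ gives $\psi(x)=w_q(1)\EE_x[e^{-q\tau};V_\tau=0]$. Taking $x=1$ shows that $w_q(1)\neq0$, and so
\begin{equation}\label{exit}
\frac{w_q(1-x)}{w_q(1)}=\EE_x\bigl[e^{-q(\tau-x)};V_\tau=0\bigr],\qquad0<x\le1 .
\end{equation}
Here $\tau\ge x$ on $\{V_\tau=0\}$. Taking $x=1$, and integrating over $x$, we see that $P$ and $I$ are nonnegative measures. They have no pole in $[-s,\infty)$. By Landau's theorem \cite[Ch.~II, Theorem 5b]{Wi}, the abscissa of convergence of the transform of a nonnegative measure is a singular point. Hence $P,I\in\cA_s$, and $P(q)w_q(1)=1$ throughout $\Re q\ge-s$.

The function $v(y)=e^{-\lambda y}w_{-s}(y)$ is nonincreasing, which gives the first inequality in \eqref{PI}. Since $v\le1$, \eqref{ode} also gives $v'(y)\ge-\lambda e^{sy}$. So $w_{-s}(y)\ge1-3(\lambda+s)y$ for $y\le1/(3(\lambda+s))$, and $\Omega_{-s}(1)\ge1/(6(\lambda+s))$. This is the second inequality. It also shows that $1/(A_s\Omega_{-s}(1))\le\varepsilon_s$. The third inequality follows on dividing \eqref{Dpos}, with $r=s$, by $A_s\Omega_{-s}(1)$.
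\end{proof}

The next lemma is a half-plane form of Carath\'eodory's coefficient inequality.

\begin{lemma}\label{l:cara}
Let $F$ be analytic with $\Re F\ge0$ in $\Re z>0$. Suppose that $F$ is real on $(0,\infty)$ and that $F(z)/z\to0$ as $z\to+\infty$. Then for every $\sigma>0$,
\[
\frac{zF(\sigma)-\sigma F(z)}{z^2-\sigma^2}
\]
is the Laplace transform of a continuous function with values in $[-F(\sigma),F(\sigma)]$.
\end{lemma}

\begin{proof}
By the Herglotz--Cauer representation \cite{Ca}, $F(z)=\int z(z^2+y^2)^{-1}\omega(dy)$ for a nonnegative measure $\omega$ on $[0,\infty)$. The required function is
\[
t\mapsto\int\frac{\sigma\cos(yt)}{\sigma^2+y^2}\,\omega(dy).\qedhere
\]
\end{proof}

\subsection{The upper bound}
Let $G\in\mathcal G_{m,b}$ and $\alpha=\alpha(\lambda,G)$. For $1\le s<\alpha$, \eqref{PI} gives
\[
s\le\frac{\lambda}{1-e^{-\lambda}}+s\varepsilon_s\le\lambda+1+s\varepsilon_s .
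\]
The quantity $s\varepsilon_s$ is bounded in terms of $\lambda$ and $m$, and in terms of $m$ alone if $\lambda\ge1$. This proves Theorem \ref{t:bounded}(a), and it shows that $\alpha\le\lambda+C$ for $\lambda\ge1$.

We now show that $\alpha\le L(b)+C$ for $\lambda\ge1$ and $b\ge3$. Put $s=\alpha-C_0$, where the constant $C_0>0$ is chosen so that $s\le\lambda-1$. We may assume that $s$ is large. Then \eqref{PI} gives
\begin{equation}\label{PI2}
sI(-s)\le1+\frac1{2s},\qquad P(-s)\le\frac{24\lambda}{s}.
\end{equation}

\emph{Step 1: a zero-free function.} By Lemmas \ref{l:transform} and \ref{l:exit},
\[
\Psi(q)=\frac{D(q)}{(\lambda+q)w_q(1)}=\frac{\lambda}{\lambda+q}\Bigl(\frac{P(q)}{\lambda}+\Gamma(q)+(1-\hat G(q))I(q)\Bigr)
\]
is analytic and has no zero in $\Re q\ge-s$. In this half-plane $|\lambda/(\lambda+q)|\le2s$ and $|\Gamma(q)|\le\hat G(-s)/s$. So \eqref{PI2} yields
\[
|\Psi(q)|\le58\,\hat G(-s)=:e^M,
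\]
where $M\ge sm$ is large. Also $\mu:=\Psi(0)\ge m$. Since $G$ is carried by $(0,b]$,
\[
\Psi(1-s)\ge\Gamma(1-s)\bigl(1-(s-1)I(-s)\bigr)\ge\frac{e^{-b}\,\Gamma(-s)}{2s}\ge\frac{e^{-b}\,\hat G(-s)}{4s^2}.
\]
Let $F(z)=M-\log\Psi(z-s)$, with the branch that is real on the real axis. Then $\Re F\ge0$ for $\Re z>0$, and
\begin{equation}\label{Fvals}
F(s)=M-\log\mu\le2M,\qquad F(1)\le b+\log(232s^2).
\end{equation}

\emph{Step 2: positivity.} Let $q>0$, and let $\zeta_0$ be the law of a regeneration cycle at $0$. Then $\hat p_0=(\lambda+q)^{-1}+\hat\zeta_0\hat p_0$, so \eqref{lap} gives
\[
\frac{qD(q)}{(\lambda+q)f_q(0)}=1-\hat\zeta_0(q).
\]
Next, start the process at $1$, and let $\tau_0$ be the hitting time of $0$. By \eqref{mart}, $\EE_1e^{-q\tau_0}=e^{-q}/f_q(0)$. On the event $\{V_\tau>1\}$ the process returns to $1$ at time $\tau+V_\tau-1$. Let $\zeta_1$ be the defective law of this return time. By \eqref{exit} and the strong Markov property, $\EE_1e^{-q\tau_0}=e^{-q}/w_q(1)+\hat\zeta_1(q)\EE_1e^{-q\tau_0}$. Hence
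\[
\frac{f_q(0)}{w_q(1)}=1-\hat\zeta_1(q).
\]
Multiplying the two identities gives $q\Psi=(1-\hat\zeta_0)(1-\hat\zeta_1)$. Therefore
\begin{equation}\label{FH}
F(q+s)=M+\log q+\hat H(q),\qquad H=\sum_{n\ge1}\frac{\zeta_0^{*n}+\zeta_1^{*n}}{n}\ge0 .
\end{equation}
In particular, $F$ satisfies the assumptions of Lemma \ref{l:cara}.

\emph{Step 3: a lower bound for $M$.} Apply Lemma \ref{l:cara} with $\sigma=s$ and $z=q+s$. It shows that
\[
\frac{F(s)}{q+2s}-\frac{s}{q+2s}\cdot\frac{F(q+s)-F(s)}{q}
\]
is the transform, in the variable $q$, of a continuous function bounded below by $-F(s)e^{-st}$. Recall that $(\log q)/q$ is the transform of $-\gamma-\log t$. By \eqref{FH}, the last fraction is therefore the transform of
\[
H[0,t]+\log\mu-\gamma-\log t\ \ge\ \log(a/t).
\]
Evaluating at $t=a$ and using $\log(a/(a-u))\ge u/a$, we obtain
\[
2F(s)e^{-as}\ge\int_0^ase^{-2su}\,\frac ua\,du\ge\frac1{8as}.
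\]
By \eqref{Fvals}, this gives
\begin{equation}\label{Mlow}
e^{as}/s\le CM .
\end{equation}

\emph{Step 4: an upper bound for $M$.} For $z>s$ we can rewrite \eqref{FH} as
\[
F(z)=M+\log z+\int e^{-zt}e^{st}H(dt)-\int_0^\infty e^{-zt}\,\frac{e^{st}-1}{t}\,dt .
\]
The function $\ell(t)=-\int_0^t\cosh(t-u)(\gamma+\log u)\,du$ has transform $(\log z)/(z^2-1)$. Apply Lemma \ref{l:cara} with $\sigma=1$, evaluate at $t=a$, and use $H\ge0$. This gives
\[
M\sinh a\le(1+\cosh a)F(1)-\ell(a)+\int_0^a\sinh(a-u)\,\frac{e^{su}-1}{u}\,du .
\]
The integral over $[0,a/2]$ is at most $Cse^{as/2}$, and the integral over $[a/2,a]$ is at most $Ce^{as}/s^2$. With \eqref{Fvals} we get $M\le C(b+e^{as}/s^2)$.

Since $s$ is large, this bound and \eqref{Mlow} imply $e^{as}/s\le Cb$. Hence $as\le\log(b\log b)+C$, that is, $\alpha\le L(b)+C$. \qed

\subsection{The lower bound}
Dickman's function $\varrho$ is the continuous solution of $u\varrho'(u)=-\varrho(u-1)$ for $u>1$, with $\varrho=1$ on $[0,1]$. It is positive and decreases to $0$. We use two classical facts \cite[Ch.~III.5]{Te}:
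\begin{gather}
\hat\varrho(z)=\exp\Bigl(\gamma-\int_0^1\frac{1-e^{-zu}}{u}\,du\Bigr)\qquad(z\in\mathbb C),\label{dick1}\\
-\varrho'(u)/\varrho(u)=\log u+O(\log\log u)\qquad(u\to\infty).\label{dick2}
\end{gather}
We start from a law with tail $\varrho$, suitably scaled. We correct it for the effect of idle periods and then truncate it.

Two constants depending on $m$ will be used. The constant $\kappa$ is fixed in Step 3 and does not depend on $C_1$. The constant $C_1$ is taken large in terms of $\kappa$, and then $\lambda$ and $b$ are taken large. Put
\begin{gather*}
s=\min\{\lambda-C_1\log\lambda,\ L(b)-C_1\},\qquad a_1=a(1+1/s),\\
\Lambda=e^{as}/s,\qquad b_1=\kappa\Lambda,\qquad r=\lambda-\frac3a\log\lambda .
\end{gather*}
Then $s$ is large and $\Lambda\le2ae^{-aC_1}b$, so $b_1\le b$. We construct $G\in\mathcal G_{m,b_1}$ with $\alpha(\lambda,G)\ge s$.

\emph{Step 1: the Dickman law.} Let $G_*$ have tail $\varrho(t/a_1)$. Its density is $g_*(t)=\varrho(t/a_1-1)/t$ for $t>a_1$ and $0$ otherwise. By \eqref{dick1},
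\[
\Gamma_*(q)=m\Bigl(1+\frac1s\Bigr)\exp\Bigl(-\int_0^{a_1}\frac{1-e^{-qt}}{t}\,dt\Bigr).
\]
We have
\[
\int_0^{a_1}\frac{e^{(s+2)t}-1}{t}\,dt\le C\Lambda,\qquad
\int_0^{a_1}\frac{1-\cos yt}{t}\,dt\le\log(1+|y|)+C .
\]
Hence, with $C$ independent of $\kappa$ and $C_1$,
\begin{equation}\label{star}
\|G_*\|_{s+2}\le e^{C\Lambda},\qquad|\Gamma_*(q)|\ge\frac{e^{-C\Lambda}}{1+|q|}\quad\text{for }-s\le\Re q\le0 .
\end{equation}
By \eqref{dick2}, almost everywhere on $(a_1,b_1)$,
\[
-(\log g_*)'\le a^{-1}\log b_1+C\log\log b_1\le s+C\log s .
\]
For large $C_1$ we therefore have $r\ge s+2$ and
\begin{equation}\label{ratio}
g_*(t-u)\le e^{ru}g_*(t)\qquad\text{for }t\le b_1,\ u\ge0 .
\end{equation}

\emph{Step 2: the correction.} Let $G'$ be a real signed measure on $[a_1,\infty)$ with $\|G'\|_0\le2$, and define $B=B[G']$ by the formulas of Section 2. Since $\|G'\|_{r-\lambda}\le2\lambda^{-3}$, \eqref{w} and \eqref{Om} give
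\[
e^{-\lambda}w_q(1)=1+\xi_1,\qquad\lambda e^{-\lambda}\Omega_q(1)=1+\xi_2,\qquad
\|\xi_i\|_r\le e^{-\lambda}+e^{2/\lambda^2}-1\le\frac3{\lambda^2}.
\]
Thus
\[
\lambda B=e^\lambda(\lambda+q)(1+\xi),\qquad\xi=\frac{\lambda}{\lambda+q}\,\xi_1+\frac{q}{\lambda+q}\,\xi_2 .
\]
Both fractions have $\|\cdot\|_r$-norm at most $\lambda+1$, so $\|\xi\|_r\le1/2$. It follows that $B$ has no zero in $\Re q\ge-r$, and that
\[
\nu[G']:=\frac{q}{\lambda B}=e^{-\lambda}\frac{q}{\lambda+q}\sum_{k\ge0}(-\xi)^k
\]
is a measure of total mass $0$ with $\|\nu[G']\|_r\le1/2$. Its restriction to $[0,t]$ depends only on the restriction of $G'$ to $[0,\min(t,1)]$.

Define $G^{(0)}=G_*$ and $\hat G^{(k+1)}=\hat G_*\,(1+\nu[G^{(k)}])$. These measures are absolutely continuous, are carried by $[a_1,\infty)$, and have total variation at most $3/2$. By induction, $G^{(k+1)}$ and $G^{(k)}$ agree on $[0,(k+1)a_1]$. Once $(k+1)a_1\ge1$, the sequence becomes constant. We obtain a signed measure $\tilde G$ of mass $1$ with transform $\hat G_*(1+\nu)$, where $\nu=\nu[\tilde G]$.

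From now on $B=B[\tilde G]$, and $\tilde\Gamma$ is the function $\Gamma$ of $\tilde G$. Then
\begin{equation}\label{key}
\frac1{\lambda B}+\tilde\Gamma=\frac{\nu+1-\hat G_*(1+\nu)}{q}=\Gamma_*(1+\nu).
\end{equation}
By \eqref{ratio}, the density $\tilde g=g_*+g_**\nu$ satisfies $g_*/2\le\tilde g\le3g_*/2$ on $[0,b_1]$.

\emph{Step 3: truncation.} Let
\[
G=\tilde G|_{[0,1]}+c\,\tilde G|_{(1,b_1]},\qquad c=1+\frac{\tilde G(b_1,\infty)}{\tilde G(1,b_1]} .
\]
This measure has mass $1$ and the same function $B$ as $\tilde G$. We have $\tilde G(1,b_1]\ge\varrho(1/a)/4$. By \eqref{star}, $\|\tilde G\|_{s+2}\le e^{C\Lambda}$, so the part of $\tilde G$ on $(b_1,\infty)$ has $\|\cdot\|_{s+1}$-norm at most $e^{C\Lambda-b_1}$. Hence
\[
|c-1|+\|G-\tilde G\|_{s+1}\le e^{(C-\kappa)\Lambda},
\]
again with $C$ independent of $\kappa$ and $C_1$.

Let $-s\le\Re q\le0$. Since $G-\tilde G$ has mass $0$ and $|e^{-qt}-1|\le|q|e^{(s+1)t}$, its transform is bounded by $\min(1,|q|)\|G-\tilde G\|_{s+1}$. Therefore
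\[
|\Gamma(q)-\tilde\Gamma(q)|\le\frac{2e^{(C-\kappa)\Lambda}}{1+|q|}.
\]
Using \eqref{star}, fix $\kappa$ so large that $c>0$ and that this bound is at most $\min\{|\Gamma_*(q)|/4,\,e^{-\Lambda}\}$. Then $G$ is a probability law on $(0,b_1]$ with a bounded density. By \eqref{key}, its mean is
\[
\Gamma(0)\ge m\Bigl(1+\frac1s\Bigr)-\frac{2e^{-\lambda}}{\lambda}-e^{-\Lambda}\ge m .
\]
Also by \eqref{key}, in the strip $-s\le\Re q\le0$,
\[
\Bigl|\frac{D}{\lambda B}\Bigr|=\bigl|\Gamma_*(1+\nu)+\Gamma-\tilde\Gamma\bigr|\ge\frac{|\Gamma_*|}{4}>0 .
\]
Together with Lemma \ref{l:transform}, this shows that $D$ has no zero in $\Re q\ge-s$. By (W), $1/D\in\cA_s$, and Lemma \ref{l:crit}(b) gives $\alpha(\lambda,G)\ge s$. This completes the proof of Theorem \ref{t:bounded}. \qed

\medskip
{\bf Remarks.} 1. The rate is very sensitive to the far tail of $G$. A law from Theorem \ref{t:dense} has $\alpha=\infty$. By Theorem \ref{t:bounded}(a), its versions conditioned on $\{S\le b\}$ have rates that stay bounded as $b\to\infty$.

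2. When $\lambda\le L(b)$, the two bounds in Theorem \ref{t:bounded}(b) differ by $O(\log\lambda)$. We have not determined the second-order term in this range.

\end{document}
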